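# BEST CONSTANTS IN THE RESIDUAL ERROR BOUND FOR THE TRUST REGION PROBLEM WITH A POSITIVE MULTIPLIER

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $x^*$ minimize $\frac12x^THx+c^Tx$ on the ball $\|x\|\le a$, with multiplier $\lambda^*>0$, and let $e(x)$ be the projection residual. He (2000) proved $\|e(x)\|\ge\gamma\|x-x^*\|$ near $x^*$, for positive semidefinite $H$ of restricted norm. We determine the largest $\gamma$ valid for all problems with a given multiplier and given bounds $m<L$ on the eigenvalues of $H$. A positive constant exists on the whole space, or on the ball, exactly when $m+\lambda^*/2>0$. We give both constants in closed form for every scaling of the residual. Under the weaker condition $m+\lambda^*>0$ we find the best local constant and an explicit radius of validity, which is optimal in an ill-conditioned nonconvex range. For semidefinite $H$ we also prove a global linear rate for the projection and contraction method.

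*Key words:* Trust region problem, Error bound, Best constant, Projection and contraction method.

## 1. Introduction

Given a symmetric $n\times n$ matrix $H$, a vector $c\in\mathbb R^n$ and a radius $a>0$, the trust region problem reads

$$f(x)=\tfrac12x^THx+c^Tx=\min\quad\text{s.t.}\quad x\in\Omega=\{x:\|x\|\le a\}.\tag1$$

A cheap measure of the quality of an approximate solution $x$ is the residual

$$e(x)=x-P_\Omega[x-\mu(Hx+c)],\tag2$$

where $P_\Omega$ is the projection on $\Omega$ and $\mu>0$ is a scaling parameter. To pass from the residual to the distance from a solution $x^*$, one needs an error bound

$$\|e(x)\|\ge\gamma\|x-x^*\|\tag3$$

with a known constant $\gamma>0$.

For positive definite $H$ such a bound is classical [11]. He [8, Theorem 3] showed that a positive Lagrange multiplier $\lambda^*$ yields (3) even when $H$ is singular, and used this to study his projection and contraction (PC) method. His theorem is local, requires a semidefinite $H$, and restricts $\|H\|$ in terms of $\lambda^*$.

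Later work has followed three lines. Curvature of the feasible set makes the projection a strict contraction away from the set [2], and it leads to linear convergence of gradient projection with short steps [1,13]. Drusvyatskiy and Lewis [5] derived error bounds for convex problems from quadratic growth, for every scaling. Jiang and Li [9] found the exponents in the growth and Kurdyka–Łojasiewicz inequalities for all cases of (1), and Wu and Xia [15] did so for a general quadratic equality constraint. To our knowledge, the best constant in (3) in terms of the multiplier has not been determined.

In this paper we determine it for the class of problems with $mI\preceq H\preceq LI$ and a given $\lambda^*>0$. The answer is expressed by one elementary function $\Gamma$, defined in (13). If $m+\lambda^*/2>0$, which includes the semidefinite case $m=0$, the best constants are

- $\Gamma(\lambda^*/2)$ on $\mathbb R^n$;
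- $\min\{\Gamma(\lambda^*),\ \mu(m+\lambda^*/2)\}$ on $\Omega$;
- $\min\{1/2,\ \mu(m+\lambda^*/2)\}$ on the sphere $\|x\|=a$, if the constant is to serve for all $L$.

For $m=0$ and $\mu=1/\lambda^*$, the constant on $\Omega$ behaves like $2\sqrt{\lambda^*/L}$ as $L/\lambda^*\to\infty$. The constant supplied by [5] is below $\lambda^*/(2L)$ for every $\mu$.

If $m+\lambda^*/2\le0$, no positive constant serves the whole class on $\Omega$. As long as $m+\lambda^*>0$, however, (3) holds in an explicit neighbourhood of $x^*$, and the best local constant is $\Gamma(\lambda^*)$.

### 1.1. Outline and notation

Section 2 attaches a multiplier estimate to the residual. Section 3 recalls the known bounds and the PC method. The error bounds are proved in Section 4, and Section 5 treats the PC method. Section 6 lists some values of the constants.

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|v\|_G^2=v^TGv$. We write $A\preceq B$ if $B-A$ is positive semidefinite.

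### 1.2. Basic observations

A point $x^*\in\Omega$ solves (1) if and only if, for some $\lambda^*\ge0$,

$$(H+\lambda^*I)x^*+c=0,\qquad \lambda^*(a-\|x^*\|)=0,\qquad H+\lambda^*I\succeq0;\tag4$$

see [10]. As in [8], we assume $\lambda^*>0$, so that $\|x^*\|=a$.

Fix $a$, $\lambda^*$ and numbers $m<L$ with $m+\lambda^*\ge0$. Let $\mathcal P$ be the class of all problems (1), of any dimension, with $mI\preceq H\preceq LI$ and multiplier $\lambda^*$. Any such $H$ and any $x^*$ of norm $a$ determine a member of $\mathcal P$ with solution $x^*$, through

$$c=-(H+\lambda^*I)x^*.\tag5$$

In all our examples, $c$ is defined in this way.

## 2. The Residual and Its Multiplier

Computing $e(x)$ also produces the number

$$\lambda(x)=\frac1\mu\max\Big\{0,\ \frac{\|x-\mu(Hx+c)\|}{a}-1\Big\}.\tag6$$

It estimates the multiplier, since $\lambda(x^*)=\lambda^*$.

Replacing $(H,c,x)$ by $(\mu H,\mu c/a,x/a)$ reduces everything to the case $a=\mu=1$. This multiplies $m,L,\lambda^*,\lambda(x)$ by $\mu$ and preserves $\|e(x)\|/\|x-x^*\|$. **All lemmas and proofs use $a=\mu=1$**, while the theorems are stated in the original variables. We abbreviate

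$$t=\lambda^*,\qquad s=\lambda(x),\qquad p=P_\Omega[x-(Hx+c)],$$

$$d=x-x^*,\qquad q=p-x^*,\qquad e=e(x)=d-q,\qquad z=(I-H)d.$$

By (6), $x-(Hx+c)=(1+s)p$ and $s(1-\|p\|)=0$. Subtracting the same relation at $x^*$ gives

$$z=(1+s)p-(1+t)x^*=(1+t)q+(s-t)p.\tag7$$

The first lemma is the known strong monotonicity of the normals of a ball; compare [2,14].

**Lemma 1.** *For every $x$,*

$$z^Tq\ge\Big(1+\frac{s+t}2\Big)\|q\|^2.$$

*Proof.* We have $z-q=sp-tx^*$, $s\|p\|^2=s$ and $t\|x^*\|^2=t$. Hence

$$2(z-q)^Tq=(s+t)\|q\|^2+s(1-\|x^*\|^2)+t(1-\|p\|^2),$$

and the last two terms are nonnegative. ∎

**Lemma 2.** *Suppose that $\|x\|=1$, or that $\|x\|\le1$ and $s\le t$. Then*

$$\|e\|\ge\psi(s)\|d\|,\qquad \psi(s)=\frac{2m+s+t}{2(1+s)}.\tag8$$

*Proof.* From $e=x-p$ we get

$$(1+s)e=(H+sI)x+c=Hd+sx-tx^*.\tag9$$

Taking the inner product with $d$ gives

$$(1+s)e^Td=d^THd+\frac{s+t}2\|d\|^2+\frac{t-s}2(1-\|x\|^2).$$

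The last term is nonnegative in both cases, and the Cauchy–Schwarz inequality finishes the proof. ∎

Being linear fractional, $\psi$ is monotone on $[0,\infty)$.

## 3. Review of Known Bounds and of the PC Method

### 3.1. Two error bounds

The result to be improved is the following.

**Theorem A.** (Theorem 3 in [8]) *Let $H\succeq0$, $\lambda^*>0$, $\mu=1$ and $\|I-H\|\le1+\delta\lambda^*$ with $\delta\le0.8$. Then (3) holds with*

$$\gamma=\frac{(4-5\delta)\lambda^*}{5+4\lambda^*}=1-\frac{1+\delta\lambda^*}{1+0.8\lambda^*}\tag{10}$$

*on the set $X=\{x:\|(I-H)(x-x^*)\|\le0.6\lambda^*a\}$.*

For $0\preceq H\preceq LI$, conditions (4) imply $f(x)-f(x^*)\ge\frac12\lambda^*\|x-x^*\|^2$ on $\Omega$. From this growth condition, Corollary 3.6 of [5] gives (3) on $\Omega$ with

$$\gamma=\frac{\mu\lambda^*}{(2+\mu\lambda^*)(1+\mu L)}.\tag{11}$$

We use (10) and (11) only for comparison.

### 3.2. The PC method

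Let $H\succeq0$ and $G=I+\mu H$. The scaled PC method of steepest descent type [7,8] is

$$x^{k+1}=x^k-\rho_ke(x^k),\qquad \rho_k=\frac{\|e(x^k)\|^2}{\|e(x^k)\|_G^2}.\tag{12}$$

It stops if $e(x^k)=0$. For $\mu=1$ and $\|H\|\le1$, it is deduced in [8] that a step multiplies $\|x^k-x^*\|_G^2$ by at most

$$1-\frac12\Big(\frac{4\lambda^*}{5+4\lambda^*}\Big)^2.$$

This is shown near $x^*$, and also from $x^0=0$ when $\lambda^*\ge5\sqrt2/3$.

## 4. The Best Constants in the Error Bound

Put $\sigma=(L+m)/2$ and $r=(L-m)/2$. For $\lambda\ge0$ with $m+\lambda>0$, let $\alpha=\sigma+\lambda$ and $\omega=\mu^{-1}+\lambda$, and define

$$\Gamma(\lambda)=\begin{cases}\dfrac{m+\lambda}{\omega}&\text{if }\alpha(m+\lambda)\le\omega^2,\\[3mm]\sqrt{1-\dfrac{r^2}{\alpha^2-\omega^2}}&\text{otherwise.}\end{cases}\tag{13}$$

The proof of Theorem A starts from $\|e\|\ge\|d\|-\|q\|$. When $\|H\|$ is large, $q$ can be longer than $d$, and this inequality says nothing. We replace it by Ptolemy's inequality, which takes the angle between $z$ and $q$ into account.

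For $q\ne0$, define $\nu$ and $\eta$ by

$$z=(1+\nu)q+w,\qquad w\perp q,\qquad \eta=\|w\|/\|q\|.\tag{14}$$

Lemma 1 says that $\nu\ge(s+t)/2$.

**Lemma 3.** *If $q\neq0$, then*

$$\|e\|\ge\Phi(\nu,\eta)\|d\|,\qquad \Phi(\nu,\eta)=\frac{\sqrt{(\sigma+\nu)^2+\eta^2}-r}{\sqrt{(1+\nu)^2+\eta^2}}.$$

*Proof.* Let $\beta=1-\sigma$. Ptolemy's inequality for the four points $0,z,\beta q,\beta d$, divided by $|\beta|$, is

$$\|d\|\,\|z-\beta q\|\le\|z\|\,\|d-q\|+\|q\|\,\|z-\beta d\|.$$

For $\beta=0$ the same estimate follows from the triangle inequality. Since $\|z-\beta d\|=\|(\sigma I-H)d\|\le r\|d\|$, we obtain

$$\|z\|\,\|e\|\ge\big(\|z-\beta q\|-r\|q\|\big)\|d\|.$$

Now insert (14) and $z-\beta q=(\sigma+\nu)q+w$. ∎

**Lemma 4.** *Let $\nu\ge0$ and $m+\nu>0$. The minimum of $\Phi(\nu,\eta)$ over $\eta\ge0$ is attained and equals $\Gamma(\nu)$. Moreover, $0<\Gamma(\nu)<1$, and $\Gamma$ is increasing.*

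*Proof.* Let $\alpha=\sigma+\nu>r$, $\omega=1+\nu$, $D=\alpha^2-\omega^2$ and $W=\sqrt{\alpha^2+\eta^2}\ge\alpha$. Then

$$\Phi=\frac{W-r}{\sqrt{W^2-D}}>0,$$

and its derivative with respect to $W$ has the sign of $rW-D$. The minimum is therefore taken at $W=\max\{\alpha,D/r\}$. Since $D\le r\alpha$ is equivalent to $\alpha(m+\nu)\le\omega^2$, substitution gives (13). Beyond the minimum, $\Phi$ increases strictly to the limit $1$. Hence $\Gamma(\nu)<1$.

On the first branch of (13), $\Gamma=(m+\nu)/(1+\nu)<1$ forces $m<1$, so $\Gamma$ increases. On the second branch, $D=(\sigma-1)(\alpha+\omega)>0$ forces $\sigma>1$, so $D$ and $\Gamma$ increase. Finally, $D-r\alpha$ is affine in $\nu$, and the two formulas agree where it vanishes. ∎

The next lemma shows that Lemma 3 can hold with equality. It describes a pair of vectors by a complex quotient, a device familiar from scaled relative graphs [12].

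**Lemma 5.** *Let $q\ne0$ and $z$ be any vectors in $\mathbb R^2$, and define $\nu,\eta$ by (14). Suppose that $\nu\ge0$ and $0\le\Phi(\nu,\eta)<1$. Then there are a vector $d\ne0$ and a symmetric $H$ with eigenvalues $m,L$ such that*

$$(I-H)d=z,\qquad\|d-q\|=\Phi(\nu,\eta)\|d\|.$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $y=z/q=1+\nu\pm i\eta$ and $\beta=1-\sigma$. Then $\Phi=(|y-\beta|-r)/|y|$, so $|y-\beta|\ge r>0$. Put

$$u=\frac{y-\beta}{|y-\beta|},\qquad\zeta=\beta+ru.$$

We have $|y-\zeta|=\Phi|y|<|y|$, and thus $\zeta\ne0$. The vector $d=z/\zeta$ satisfies

$$|d-q|=\frac{|q|\,|y-\zeta|}{|\zeta|}=\Phi|d|.$$

Let $S$ be the reflection of the plane in a line through $0$ that maps $d$ to $ud$. Then $H=\sigma I-rS$ is symmetric with eigenvalues $m,L$, and $(I-H)d=\zeta d=z$. ∎

We can now prove the main inequality.

**Theorem 1.** *For every problem in $\mathcal P$, every $\mu>0$ and every $x\in\mathbb R^n$ with $2m+\lambda(x)+\lambda^*>0$,*

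$$\|e(x)\|\ge\Gamma\Big(\frac{\lambda(x)+\lambda^*}2\Big)\|x-x^*\|.\tag{15}$$

*Conversely, let $\lambda\ge0$, $\lambda\ne\lambda^*$ and $2m+\lambda+\lambda^*>0$. Then equality holds for some two-dimensional problem in $\mathcal P$ at some $x\ne x^*$ with $\lambda(x)=\lambda$.*

*Proof.* If $q=0$, then $e=d$, and (15) follows from $\Gamma<1$. Otherwise Lemmas 3, 4 and 1 give

$$\|e\|\ge\Phi(\nu,\eta)\|d\|\ge\Gamma(\nu)\|d\|\ge\Gamma\Big(\frac{s+t}2\Big)\|d\|.$$

For the converse let $s=\lambda$. Take distinct unit vectors $p,x^*\in\mathbb R^2$, put $q=p-x^*$, and define $z$ by (7). Then

$$z=\Big(1+\frac{s+t}2\Big)q+\frac{s-t}2(p+x^*),\qquad p+x^*\perp q.$$

Consequently

$$\nu=\frac{s+t}2,\qquad\eta=\frac{|s-t|\,\|p+x^*\|}{2\|p-x^*\|}.$$

As $s\ne t$, varying $p$ makes $\eta$ take every value in $[0,\infty)$. Choose $p$ so that $\Phi(\nu,\eta)=\Gamma(\nu)$. Take $H,d$ from Lemma 5 and let $x=x^*+d$. By (5),

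$$x-(Hx+c)=(1+t)x^*+z=(1+s)p.$$

Hence $\lambda(x)=s$ and $e(x)=d-q$, and equality holds in (15). ∎

**Theorem 2.** *Let $m+\lambda^*/2>0$ and $\mu>0$. The largest $\gamma$ for which (3) holds for all problems in $\mathcal P$*

*(a) and all $x\in\mathbb R^n$ is $\Gamma(\lambda^*/2)$;*

*(b) and all $x\in\Omega$ is $\min\{\Gamma(\lambda^*),\ \mu(m+\lambda^*/2)\}$;*

*(c) and all $x$ with $\|x\|=a$, simultaneously for all $L$, is $\min\{1/2,\ \mu(m+\lambda^*/2)\}$.*

*If instead $m+\lambda^*/2\le0$, no positive $\gamma$ is valid on $\Omega$ for all problems in $\mathcal P$.*

*Proof.* Part (a) follows from Theorem 1, because $\lambda(x)\ge0$, $\Gamma$ is increasing, and equality occurs with $\lambda(x)=0$.

We next show that the constants in (b) and (c) are valid. Note that

$$\psi(0)=m+t/2,\qquad\psi(t)=\Phi(t,0)\ge\Gamma(t),\qquad\lim_{s\to\infty}\psi(s)=1/2.$$

Let $x\in\Omega$. If $s\ge t$, Theorem 1 gives the constant $\Gamma(t)$. If $s\le t$, Lemma 2 gives $\psi(s)\ge\min\{\psi(0),\psi(t)\}$. On the sphere, Lemma 2 applies for every $s$ and gives $\min\{\psi(0),1/2\}$.

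Three examples show that these constants cannot be increased.

*The value $m+t/2$.* This value matters only if it is at most $1$. Take $H=mI$ and $x=-x^*$. Then $x-(Hx+c)=(2m+t-1)x^*\in\Omega$, so

$$\|e\|=2m+t=(m+t/2)\|d\|.$$

*The value $\Gamma(t)$.* In $\mathbb C$, apply Lemma 5 to $q=1$ and $z=1+t+i\eta$, where $\Phi(t,\eta)=\Gamma(t)$. Call the results $H$ and $d_0$, and let $x^*=i$. The derivative of $P_\Omega$ at $(1+t)i$ is the map $h\mapsto\operatorname{Re}h/(1+t)$. Thus $e$ is differentiable at $x^*$, and its Jacobian $J$ satisfies

$$Jd_0=d_0-1,\qquad \|Jd_0\|=\Gamma(t)\|d_0\|.$$

One of $\pm d_0$ lies in the tangent cone of $\Omega$ at $x^*$. Hence there are feasible points $x\to x^*$ along which

$$\|e(x)\|/\|x-x^*\|\to\Gamma(t).\tag{16}$$

This example needs only $m+t>0$.

*The value $1/2$.* Take a unit vector $x\ne\pm x^*$ and let $b=(x+x^*)/\|x+x^*\|$, so that $b\perp d$. Put $h=b-d/N$ and $H=mI+N^2hh^T$. Then

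$$x-(Hx+c)=(1+t)x^*+(1-m)d+N\|d\|^2h.$$

As $N\to\infty$, we have $p\to b$, so $\|e\|/\|d\|\to\|x-b\|/\|x-x^*\|$. The latter ratio tends to $1/2$ as $x\to x^*$.

Finally, let $m+t/2\le0$ and $H=mI$. The point $x=(1+t/m)x^*$ is feasible, differs from $x^*$, and satisfies $Hx+c=0$. Hence $e(x)=0$. ∎

### On the semidefinite problem

Take $m=0$ and $\mu=1$, as in Theorem A. Theorem 2 removes both the restriction on $\|H\|$ and the restriction $x\in X$. The best constant on $\mathbb R^n$ equals $\lambda^*/(2+\lambda^*)$ as long as $L\le4+4/\lambda^*$, and it remains positive for every larger $L$.

This constant covers a larger set than (10), so it can be the smaller of the two. On $X$ itself, a slight refinement of the argument in [8] improves (10) as well. Let $a=1$ and $\|z\|\le0.6t$. By (7), $\|p\|=1$, the angle $\varphi$ between $p$ and $x^*$ is acute, and

$$\|z\|\ge(1+t)\sin\varphi=(1+t)\cos(\varphi/2)\,\|q\|.$$

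It follows that $(1+t)\cos\varphi\ge\sqrt{(1+t)^2-0.36t^2}\ge1+0.8t$. Therefore $(1+t)^2\cos^2(\varphi/2)\ge(1+t)(1+0.9t)$. Using $\|e\|\ge\|d\|-\|q\|$, we may replace the denominator $1+0.8\lambda^*$ in (10) by $\sqrt{(1+\lambda^*)(1+0.9\lambda^*)}$.

Theorem 1 also provides a stopping test that does not involve $\lambda^*$. If $0\preceq H\preceq LI$ and $\lambda(x)>0$, then

$$\|x-x^*\|\le\frac{\|e(x)\|}{\Gamma(\lambda(x)/2)}.$$

Lemmas 1, 3 and 4 do not use $t>0$, so this test remains valid when $\lambda^*=0$.

### On the indefinite problem

When $m+\lambda^*/2\le0$, the residual can vanish at points that do not solve (1). The next theorem gives a neighbourhood of $x^*$ in which (3) survives.

**Theorem 3.** *Let $m+\lambda^*>0$, and put*

$$\kappa=\frac{L+\lambda^*}{m+\lambda^*},\qquad R=a\min\Big\{1,\frac{4\sqrt\kappa}{1+\kappa}\Big\},\qquad\Gamma_*=\Gamma(\lambda^*).$$

*For every problem in $\mathcal P$, every $\mu>0$ and every $x$ with $\|x-x^*\|<R$,*

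$$\|e(x)\|\ge\Gamma_*\,\frac{R-\|x-x^*\|}{R+\Gamma_*\|x-x^*\|}\,\|x-x^*\|.\tag{17}$$

*The limiting constant $\Gamma_*$ as $x\to x^*$ is best possible. If $\kappa\ge14$ and $m\le-\frac34\lambda^*$, the radius is also best possible: for some problem in $\mathcal P$, the residual vanishes at distance exactly $R$ from $x^*$.*

*Proof.* Let $\ell=\|q\|$. It suffices to prove

$$\|e\|\ge(1-\ell/R)\,\Gamma(t)\,\|d\|,\tag{18}$$

since inserting $\ell\le\|d\|+\|e\|$ and solving for $\|e\|$ gives (17).

Inequality (18) is clear if $\ell=0$ or $\ell\ge R$. If $\nu\ge t$, it follows from Lemmas 3 and 4. We may therefore assume $0<\ell<R\le1$ and $\tau:=t-\nu>0$. Lemma 1 then gives $s<t$.

Put $\xi=\sqrt{\tau^2+\eta^2}$. Comparing (7) with (14) shows that $(t-s)p=\tau q-w$. Thus

$$\xi\ell=(t-s)\|p\|,\qquad\tau\ell^2=(t-s)\,p^Tq.\tag{19}$$

Because $\ell\le1$ and $\|p\|\le1$,

$$2p^Tq=\ell^2-(1-\|p\|^2)\le\ell^2\|p\|.$$

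Together with (19), this yields $2\tau\le\xi\ell$.

Let $\alpha=\sigma+t$ and $K=\alpha^2-r^2=(m+t)(L+t)$. Then $2\sqrt K/\alpha=4\sqrt\kappa/(1+\kappa)\ge R$. For $W=\sqrt{(\sigma+\nu)^2+\eta^2}$ we have

$$W^2-r^2=K+\xi^2-2\alpha\tau.\tag{20}$$

The last term satisfies

$$2\alpha\tau\le\alpha\xi\ell\le\frac\ell R\,2\sqrt K\,\xi\le\frac\ell R(K+\xi^2).$$

Since $\tau>0$, we also have $W^2\le\alpha^2+\xi^2$ and $(1+\nu)^2+\eta^2\le(1+t)^2+\xi^2$. Therefore

$$\begin{aligned}\Phi(\nu,\eta)&=\frac{W^2-r^2}{(W+r)\sqrt{(1+\nu)^2+\eta^2}}\\&\ge\frac{(1-\ell/R)(\alpha^2+\xi^2-r^2)}{\big(\sqrt{\alpha^2+\xi^2}+r\big)\sqrt{(1+t)^2+\xi^2}}=(1-\ell/R)\,\Phi(t,\xi).\end{aligned}$$

Lemmas 3 and 4 now give (18). The optimality of $\Gamma_*$ is shown by (16).

Let $\kappa\ge14$ and $m\le-3t/4$. Then $R=2\sqrt K/\alpha<1$ and $2K/\alpha\le4(m+t)\le t$. Repeat the construction in the proof of Theorem 1 with

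$$s=t-2K/\alpha\ge0,\qquad\|p-x^*\|=R.$$

Here $\tau=K/\alpha$, and $\xi=\sqrt K$ by (19). So (20) gives $\Phi(\nu,\eta)=0$. Lemma 5 then produces $d=q$, that is, a point $x$ with $e(x)=0$ and $\|x-x^*\|=R$. ∎

In the easy case of the trust region problem there is also a bound on an entire half of the ball. The sign condition that defines this half is taken from the analysis of gradient methods in [3,4].

**Theorem 4.** *Let $m=\lambda_{\min}(H)\le0$, and suppose that a corresponding unit eigenvector $v$ satisfies $v^Tc<0$. Then $v^Tx^*>0$, and (3) holds on $\{x\in\Omega:v^Tx\ge0\}$ with*

$$\gamma=\min\Big\{\Gamma(\lambda^*),\ \frac{\mu|v^Tc|}{2a(1-\mu m)}\Big\}.$$

*Proof.* By (4), $|v^Tc|=(m+t)v^Tx^*$. Hence $v^Tx^*>0$ and $m+t\ge|v^Tc|>0$.

If $s\ge t$, Theorem 1 gives the constant $\Gamma(t)$.

If $-m\le s\le t$, Lemma 2 gives the constant $\min\{\psi(-m),\psi(t)\}$. Here $\psi(t)\ge\Gamma(t)$ and

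$$\psi(-m)=\frac{m+t}{2(1-m)}\ge\frac{|v^Tc|}{2(1-m)}.$$

If $s\le-m$, then (9) yields

$$(1+s)v^Te=(m+s)v^Tx+v^Tc\le-|v^Tc|.$$

Thus $\|e\|\ge|v^Tc|/(1-m)$, and the claim follows from $\|d\|\le2$. ∎

## 5. The Convergence and Scaling of the PC Method

Lemma 1 also removes the restrictions from the convergence estimate of Section 3.2.

**Theorem 5.** *Let $0\preceq H\preceq LI$ with $L>0$, let $\lambda^*>0$ and $\mu>0$, and put*

$$\chi=\frac{\mu\lambda^*}{(1+\mu\lambda^*)(1+\mu L)}.$$

*From every starting point, the iterates (12) satisfy*

$$\|x^{k+1}-x^*\|_G^2\le(1-\chi)\|x^k-x^*\|_G^2.\tag{21}$$

*Conversely, for given $L,\lambda^*,\mu$ there is such a problem with $n=3$ for which an estimate $\|x^k-x^*\|\le C\theta^k\|x^0-x^*\|$, valid for all $k$ and $x^0$, requires $\theta\ge1-4\chi$.*

*Proof.* Let $x=x^k$. Since $z-q=e-Hd$ and $q=d-e$, Lemma 1 gives

$$e^TGd\ge\|e\|^2+d^THd+\frac t2\|q\|^2.$$

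This is the basic inequality of [7] with an additional last term. As $\rho_k\|e\|_G^2=\|e\|^2$, it implies

$$\|d-\rho_ke\|_G^2\le\|d\|_G^2-\rho_k\big(\|e\|^2+t\|q\|^2+2d^THd\big).$$

By the Cauchy–Schwarz inequality,

$$\|d\|^2\le(\|e\|+\|q\|)^2\le(1+1/t)(\|e\|^2+t\|q\|^2).$$

The factor multiplying $\rho_k$ is therefore at least $\frac t{1+t}\|d\|_G^2$. Since $\rho_k\ge1/(1+L)$, we obtain (21).

For the converse take $H=\operatorname{diag}(L,0,L)$ and $x^*=(1,0,0)^T$. The Jacobian of $e$ at $x^*$ is

$$J=\operatorname{diag}\Big(1,\ \frac t{1+t},\ \frac{t+L}{1+t}\Big).$$

Start at $x^0=x^*+\varepsilon d^0$ and let $\varepsilon\to0$. By induction on $k$, the vector $(x^k-x^*)/\varepsilon$ tends to $d^k$, where

$$d^{k+1}=d^k-\bar\rho_kJd^k,\qquad\bar\rho_k=\|Jd^k\|^2/\|Jd^k\|_G^2,$$

provided these vectors are nonzero. It thus suffices to find a unit vector $d^0$ with $\|d^k\|=\theta_0^k$ for all $k$, where $\theta_0>0$ and $1-\theta_0\le4\chi$.

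If $t\ge1$, take $d^0=(1,0,0)^T$. Then $1-\theta_0=1/(1+L)\le2\chi$.

If $L\le2$, take $d^0=(0,1,0)^T$. Then $1-\theta_0=t/(1+t)\le3\chi$.

If $t<1$ and $L>2$, take $d^0=(0,\cos\varphi,\sin\varphi)^T$. As $\varphi$ runs through $[0,\pi/2]$, the step $\bar\rho_0$ takes every value between $1$ and $1/(1+L)$. Choose $\varphi$ so that $\bar\rho_0=2(1+t)/(L+2t)$. Then

$$d^1=\theta_0(0,\cos\varphi,-\sin\varphi)^T,\qquad\theta_0=\frac L{L+2t}.$$

The step length is unaffected by the change of sign, so this pattern repeats. Finally, $1-\theta_0\le4\chi$ is equivalent to $(L-1)(1-t)+2t\ge0$, which holds. ∎

### On the choice of the scaling parameter

We have

$$\frac1\chi=1+\frac L{\lambda^*}+\frac1{\mu\lambda^*}+\mu L.\tag{22}$$

By the second part of Theorem 5, no fixed $\mu$ gives a worst-case factor below $1-4\lambda^*/L$.

The choice $\mu=a/\|c\|$ attains this order and needs no spectral information. Indeed, (5) places it in the interval $[1/(L+\lambda^*),\,1/\lambda^*]$. The function (22) is convex in $\mu$, and its values at the two endpoints give

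$$\chi\ge\frac{\lambda^*}{2L+3\lambda^*}.$$

This is a rate of steepest descent type. The Lanczos method [6] has a faster rate, governed by $\sqrt\kappa$ [4]. The bounds of Section 4 do not depend on how $x$ was computed, so they apply to its iterates too.

## 6. Numerical Values of the Constants

Let $m=0$, and let $\mu=1/\lambda^*$, the scaling recommended in [8]. Put $M=L/\lambda^*$. For $M\ge8$, the best constants on $\mathbb R^n$ and on $\Omega$ are, respectively,

$$\sqrt{\frac{2(M-4)}{(M+4)(M-2)}}\qquad\text{and}\qquad\sqrt{\frac{4(M-3)}{(M+6)(M-2)}}.$$

Table 1 compares them with (11). Theorem A, applied to $\mu H$ and $\mu c$, gives a positive constant for this class only when $M<2.8$, so it covers none of the rows.

**Table 1.** Constants $\gamma$ in (3) for $m=0$ and $\mu=1/\lambda^*$

| $L/\lambda^*$ | Bound (11) on $\Omega$ | Best on $\mathbb R^n$ | Best on $\Omega$ | On the sphere, for all $L$ |
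|---|---|---|---|---|
| $10$ | $3.03\cdot10^{-2}$ | $0.327$ | $0.468$ | $0.5$ |
| $10^2$ | $3.30\cdot10^{-3}$ | $0.137$ | $0.193$ | $0.5$ |
| $10^4$ | $3.33\cdot10^{-5}$ | $0.0141$ | $0.0200$ | $0.5$ |
| $10^6$ | $3.33\cdot10^{-7}$ | $0.00141$ | $0.00200$ | $0.5$ |

## 7. Conclusions

For a positive multiplier, the error bound of [8] holds on the whole space, for every norm of $H$ and every scaling, provided that $m+\lambda^*/2>0$. This threshold is exact, as are the constants in Theorem 2. Under the weaker condition $m+\lambda^*>0$, Theorem 3 gives the best local constant and an explicit radius.

Optimality here refers to the class $\mathcal P$, and an individual problem may admit a larger constant. The radius in Theorem 3 is proved optimal only for $\kappa\ge14$ and $m\le-\frac34\lambda^*$, and the constant in Theorem 4 is not claimed to be optimal. When $H+\lambda^*I$ is singular, Theorem 1 applies only at points with $\lambda(x)>\lambda^*$; for the exponents in that case we refer to [9].

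## References

[1] M.V. Balashov, Lipschitz continuity of the metric projection operator and convergence of gradient methods, *Sbornik: Mathematics*, **215** (2024), 494–510.

[2] M.V. Balashov, M.O. Golubev, About the Lipschitz property of the metric projection in the Hilbert space, *J. Math. Anal. Appl.*, **394** (2012), 545–551.

[3] A. Beck, Y. Vaisbourd, Globally solving the trust region subproblem using simple first-order methods, *SIAM J. Optim.*, **28** (2018), 1951–1967.

[4] Y. Carmon, J.C. Duchi, First-order methods for nonconvex quadratic minimization, *SIAM Review*, **62** (2020), 395–436.

[5] D. Drusvyatskiy, A.S. Lewis, Error bounds, quadratic growth, and linear convergence of proximal methods, *Math. Oper. Res.*, **43** (2018), 919–948.

[6] N.I.M. Gould, S. Lucidi, M. Roma, Ph.L. Toint, Solving the trust-region subproblem using the Lanczos method, *SIAM J. Optim.*, **9** (1999), 504–525.

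[7] B.S. He, Solving a class of linear projection equations, *Numer. Math.*, **68** (1994), 71–80.

[8] B.S. He, Solving trust region problem in large scale optimization, *J. Comput. Math.*, **18** (2000), 1–12.

[9] R. Jiang, X. Li, Hölderian error bounds and Kurdyka–Łojasiewicz inequality for the trust region subproblem, *Math. Oper. Res.*, **47** (2022), 3025–3050.

[10] J.J. Moré, D.C. Sorensen, Computing a trust region step, *SIAM J. Sci. Statist. Comput.*, **4** (1983), 553–572.

[11] J.-S. Pang, A posteriori error bounds for the linearly-constrained variational inequality problem, *Math. Oper. Res.*, **12** (1987), 474–484.

[12] E.K. Ryu, R. Hannah, W. Yin, Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry, *Math. Program.*, **194** (2022), 569–619.

[13] V.M. Veliov, P.T. Vuong, Gradient methods on strongly convex feasible sets and optimal control of affine systems, *Appl. Math. Optim.*, **81** (2020), 1021–1054.

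[14] J.-P. Vial, Strong and weak convexity of sets and functions, *Math. Oper. Res.*, **8** (1983), 231–259.

[15] S. Wu, Y. Xia, Sharp gradient exponents for equality-constrained generalized trust-region subproblems, arXiv:2612.36926, 2026.
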